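# A Short Convergence Proof for the Integral Penalty Algorithm of Global Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The penalty algorithm of Zheng and Zhang replaces the current level by the mean of a penalized objective over its level set, and then raises the penalty parameter. We give a short proof that every infinite run converges to the constrained minimum value and to the set of global minimizers. The assumptions are those of the original theorem: lower semicontinuous data, a compact level set, robustness, and a \(Q\)-measure. The proof consists of one inequality and one use of compactness. An infinite run exists if the first level exceeds the minimum value, the first level set has finite measure, and the first penalty parameter is exact. The exactness criterion and the penalty optimality conditions also receive short proofs.

**Keywords**—Integral global minimization, Robust functions, Discontinuous penalty functions, Mean value iteration.

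## 1. INTRODUCTION

Let \(f\) be a real function on a topological space \(X\), and let \(S\subset X\) be nonempty. We wish to determine

\[
c^*=\inf_{x\in S}f(x),\qquad H^*=\{x\in S:f(x)=c^*\}. \tag{1}
\]

The integral approach to (1), presented in the monograph of Chew and Zheng [1], averages \(f\) over successively smaller level sets. Zheng and Zhang [2] combined it with penalty functions that need not be continuous. Their development culminates in a convergence theorem [2, Theorem 6.1] for semicontinuous, inf-compact, robust problems. To prove it, they establish the convergence of penalized mean values to constrained ones, pass to the limit in the iteration, and identify the limit by an integral optimality condition.

For a fixed objective function there is a second approach. The mean value iteration is Newton's method for the convex function \(c\mapsto\int(c-f)_+\,d\mu\), whose largest zero is the essential infimum of \(f\). This point of view is found in Phu and Hoffmann [3], for the essential supremum, and in the deviation integral of Yao, Chen and Zheng [4]. Wu, Yu, Tian and Zhang [5] apply Newton's method to a modified variance equation.

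The proof given here bounds the length of a step directly. Suppose the levels stayed a fixed distance above \(c^*\). Then one set of feasible points, of positive measure, would pull every mean down by a fixed amount, which is impossible for a sequence bounded below. The penalty vanishes on that set, so it does not matter that the penalized function changes at each step. We need no limit theorem for integrals or measures, no optimality condition, and no convexity or differentiability of an auxiliary function.

The identity expressing the step as an average deviation is the one behind [3,4]. The use of nested compact sets is standard and occurs in [2, Section 3]. Our contribution is the observation that these two ingredients, with a single lower bound, give the whole penalty theorem.

Section 2 fixes the assumptions. Sections 3 and 4 reprove the exactness criterion and the optimality conditions of [2]. The convergence theorem is proved in Section 5, which depends only on Section 2. Section 6 shows by an example that the starting parameter matters.

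## 2. ROBUST SETS AND PENALIZED LEVEL SETS

### 2.1. Assumptions

A set \(D\) is *robust* if \(\operatorname{cl}D=\operatorname{cl}\operatorname{int}D\). For real \(t\), put
\[
B_t=\{x\in S:f(x)<t\}.
\]
The following assumptions are in force throughout.

**(A)** \(f\) is lower semicontinuous, and \(K=\{x\in X:f(x)\le b\}\) is compact for some \(b>c^*\).

**(P)** \(p:X\to[0,\infty)\) is lower semicontinuous and vanishes exactly on \(S\).

**(M)** \(\mu\) is a *\(Q\)-measure* on \(X\): open sets are measurable, nonempty open sets have positive measure, and compact sets have finite measure.

**(R)** \(S\) is robust, and \(f\) is *upper robust on \(S\)*: each \(B_t\) is robust, either in \(X\) or in the relative topology of \(S\).

Every penalty function considered in [2] satisfies (P). Since \(f+\alpha p=f\) on \(S\), Assumption (R) is the robustness hypothesis of [2, Theorem 6.1].

By (A), \(f\) has a finite lower bound \(L\) on \(X\). By (P), \(S\) is closed. Hence \(f\) attains its minimum on the nonempty compact set \(S\cap K\), and \(H^*\ne\emptyset\).

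Robustness is used only through the following standard fact.

**Lemma 2.1.** *If \(t>c^*\), then \(\mu(B_t)>0\).*

**Proof.** The set \(B_t\) is measurable, nonempty and robust, so it contains a nonempty set \(U\cap S\) with \(U\) open in \(X\). As \(S\subset\operatorname{cl}\operatorname{int}S\), the open set \(U\cap\operatorname{int}S\subset B_t\) is nonempty. Apply (M). ∎

### 2.2. Penalized Level Sets

Fix parameters \(0<\alpha_0\le\alpha_1\le\cdots\) tending to infinity. In [2], \(\alpha_n=\alpha_0\beta^n\) with \(\beta>1\). Given levels \(c_n\), write

\[
F_n=f+\alpha_np,\qquad H_n=\{x\in X:F_n(x)\le c_n\}.
\]

Each \(H_n\) is closed, and \(L\le F_n\le c_n\) on it. Moreover, \(H_n\subset K\) if \(c_n\le b\), and \(H_{n+1}\subset H_n\) if \(c_{n+1}\le c_n\).

## 3. EXACT PENALTY FUNCTIONS

**Definition 3.1.** A parameter \(\alpha>0\) is *exact* if \(f+\alpha p\) has minimum value \(c^*\) on \(X\) and its set of minimizers is \(H^*\). The function \(p\) is *exact* if all sufficiently large parameters are exact.

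The next statement contains Theorems 4.1 and 4.2 of [2]. For related criteria in greater generality, see Dolgopolik [6, Section 3.6].

**Theorem 3.1.**

*(i) If \(p\ge\delta>0\) outside \(S\), then \(p\) is exact.*

*(ii) Let \(X\) be metric, put \(S_r=\{x:\operatorname{dist}(x,S)\le r\}\), and suppose that, for each \(r>0\), \(p\) has a positive lower bound outside \(S_r\). Then \(p\) is exact if and only if*

**(E1)** *\(f+ap\ge c^*\) on \(S_r\) for some \(a,r>0\).*

**Proof.** Suppose \(f+ap\ge c^*\) on all of \(X\) for some \(a\ge0\). For \(\alpha>a\), the function \(f+\alpha p\) exceeds \(c^*\) outside \(S\) and equals \(f\) on \(S\), so \(\alpha\) is exact. It therefore suffices to find such an \(a\).

In (i), take \(a=(c^*-L)/\delta\). In (ii), assume (E1), let \(p\ge\eta>0\) outside \(S_r\), and enlarge \(a\) until \(L+a\eta\ge c^*\). The necessity of (E1) is immediate from the definition. ∎

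**Remark 3.1.** The criterion in [2] includes a second condition (E2), the feasibility of penalized minimizers for large \(\alpha\). Exactness implies (E2) by definition, so (E2) follows from (E1).

## 4. OPTIMALITY CONDITIONS

When \(0<\mu(H_n)<\infty\), define

\[
D_m(n)=\frac1{\mu(H_n)}\int_{H_n}(c_n-F_n)^m\,d\mu,\qquad m=1,2,\dots.
\]

In the terminology of [2], the penalty mean value is \(c_n-D_1(n)\), the modified variance is \(D_2(n)\), and the \(m\)th moment about \(c_n\) is \((-1)^mD_m(n)\). The three conditions of [2, Theorem 5.4] are thus instances of one statement.

**Theorem 4.1.** *Let \(c_n\downarrow c\ge c^*\), with \(0<\mu(H_n)<\infty\) for all \(n\), and fix \(m\ge1\). Then \(c=c^*\) if and only if \(D_m(n)\to0\).*

**Proof.** If \(c>c^*\), choose \(t\in(c^*,c)\). Then \(B_t\subset H_n\subset H_0\), and for all \(n\)
\[
D_m(n)\ge(c-t)^m\,\frac{\mu(B_t)}{\mu(H_0)}>0.
\]

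If \(c=c^*\), choose \(t<c^*\). The sets \(\{F_n\le t\}\) are nested closed subsets of \(K\). A common point would satisfy \(p=0\) and \(f\le t<c^*\), which is impossible. Hence these sets are eventually empty, and then \(0\le D_m(n)\le(c_n-t)^m\). Let \(n\to\infty\), and then \(t\uparrow c^*\). ∎

## 5. CONVERGENCE OF THE PENALTY ALGORITHM

With tolerance zero, the algorithm of [2] reads as follows.

**Step 1.** Choose \(c_0>c^*\) and set \(n=0\).

**Step 2.** Compute
\[
c_{n+1}=\frac1{\mu(H_n)}\int_{H_n}F_n\,d\mu. \tag{2}
\]

**Step 3.** Increase \(n\) by one and return to Step 2.

Formula (2) requires \(0<\mu(H_n)<\infty\). We call the run *infinite* if this holds for every \(n\). The following is Theorem 6.1 of [2], which concerns the sequences produced by such a run. We do not assume that \(p\) is exact.

**Theorem 5.1.** *Under (A), (P), (M) and (R), every infinite run satisfies*
\[
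c_n\downarrow c^*,\qquad H_0\supset H_1\supset\cdots,\qquad \bigcap_{n}H_n=H^*.
\]

**Proof.** Since \(L\le F_n\le c_n\) on \(H_n\), we have \(L\le c_{n+1}\le c_n\). Thus \(c_n\) decreases to a finite limit \(c\), and the sets \(H_n\) are nested.

Suppose \(c>c^*\), and fix \(t\in(c^*,c)\). On \(B_t\) we have \(F_n=f<t\), so \(B_t\subset H_n\) and

\[
c_n-c_{n+1}=\frac1{\mu(H_n)}\int_{H_n}(c_n-F_n)\,d\mu\ \ge\ (c-t)\,\frac{\mu(B_t)}{\mu(H_0)}. \tag{3}
\]

The left side tends to zero, whereas the right side is a positive constant by Lemma 2.1. Hence \(c\le c^*\).

In particular \(c<b\), so the nonempty closed nested sets \(H_n\) eventually lie in the compact set \(K\). They therefore have a common point. Any common point \(x\) satisfies \(f(x)+\alpha_np(x)\le c_n\) for all \(n\). Since \(\alpha_n\to\infty\), this forces \(p(x)=0\). Thus \(x\in S\) and
\[
c^*\le f(x)\le c\le c^*.
\]
So \(c=c^*\) and \(\bigcap_nH_n\subset H^*\). Conversely, \(F_n=c^*\le c_n\) on \(H^*\), so \(H^*\subset H_n\) for all \(n\). ∎

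Exactness enters only in guaranteeing that the run is infinite. The next proposition takes the place of [2, Lemma 6.1].

**Proposition 5.1.** *Suppose \(c_0>c^*\), \(\mu(H_0)<\infty\), and \(F_0\ge c^*\) on \(X\). Then the run is infinite. In particular, this is so if \(c^*<c_0\le b\) and \(\alpha_0\) is exact.*

**Proof.** We show by induction that \(\mu(S\cap H_n)>0\) and \(\mu(H_n)<\infty\). For \(n=0\), use Lemma 2.1 and the hypothesis. If the claim holds for \(n\), then \(c_{n+1}\) is defined. Since \(F_n\ge F_0\ge c^*\), we have \(c^*\le c_{n+1}\le c_n\), and so \(\mu(H_{n+1})\le\mu(H_n)<\infty\).

If \(c_{n+1}>c^*\), then \(S\cap H_{n+1}\) contains \(B_{c_{n+1}}\), which has positive measure. If \(c_{n+1}=c^*\), then the nonnegative function \(F_n-c^*\) has zero integral over \(H_n\). Almost every point of \(S\cap H_n\) then lies in \(H^*\subset S\cap H_{n+1}\). In both cases \(\mu(S\cap H_{n+1})>0\). ∎

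**Remark 5.1.** With a tolerance \(\epsilon>0\), the algorithm of [2] stops once \(D_2(n)<\epsilon\). Along an infinite run,
\[
D_2(n)\le(c_0-L)\,D_1(n)=(c_0-L)(c_n-c_{n+1})\to0,
\]
so this test is met after finitely many steps.

**Remark 5.2.** A constant exact parameter, which corresponds to \(\beta=1\), is also covered. Neither (3) nor Proposition 5.1 uses \(\alpha_n\to\infty\). Inequality (3) gives \(c\le c^*\), exactness gives \(c_n\ge c^*\), and then \(\bigcap_nH_n=\{F_0\le c^*\}=H^*\).

## 6. AN EXAMPLE

Exactness of the function \(p\), with no condition on the starting parameter, does not guarantee an infinite run.

**Example 6.1.** Take \(X=[0,4]\) with Lebesgue measure, \(S=[0,1]\), and \(f(x)=-x\). Let \(p=0\) on \(S\) and \(p=1\) on \((1,4]\). All the assumptions of Section 2 hold, \(c^*=-1\), and every \(\alpha>3\) is exact.

Start with \(c_0=0\) and \(\alpha_n=4^n\). Then \(H_0=X\) and
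\[
c_1=\frac{-8+3}{4}=-\frac54<c^*.
\]
Since \(F_1\ge-1\), the set \(H_1\) is empty and \(c_2\) is undefined.

Thus the hypothesis on \(F_0\) in Proposition 5.1 cannot simply be omitted. Such a hypothesis is implicit in [2], where the proof of Lemma 6.1 treats the current parameter as exact.

## 7. CONCLUSIONS

Under (A), (P), (M) and (R), every infinite run of the integral penalty algorithm converges to the global minimum value and to the set of global minimizers. Inequality (3) prevents the levels from stalling above \(c^*\), and compactness prevents them from converging to a value below it. The same two arguments give the penalty optimality conditions. Exactness of the penalty is used separately, to ensure that a properly started run can be continued indefinitely.
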